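# Which graphs can persistent homology networks recognize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology (PH) is added to message-passing graph neural networks so that they can tell apart graphs in the same Weisfeiler–Leman (WL) class. Existing theory describes the diagrams of a fixed coloring. It does not say which graphs a network that alternates the two operations can recognize up to isomorphism. We answer this question for typical graphs with an all-or-nothing law. Fix the WL colors of a connected graph of average degree above two, and consider large graphs with those colors. If some set of edge colors forms disjoint cycles, a network of constant depth with two PH layers recognizes almost every such graph. Otherwise, every PH network is constant on almost the whole class. At constant depth, one PH layer never suffices. In the worst case, deciding recognizability is $\Pi_2^p$-complete and deciding separability is NP-complete. Finally, we give a polynomial-time layer that is strictly more expressive than all color-based filtrations together.

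## 1 Introduction

Message-passing (MP) networks separate exactly the graphs that the WL test separates [4, 5]. A popular way past this limit is persistent homology, which follows the components and cycles of a growing sequence of subgraphs. The sequence is usually learned from vertex embeddings. The resulting diagrams are sent to the readout [1, 3] or back to the vertices [2].

Immonen, Souza and Garg [1] asked which attributed graphs PH can recognize. They showed that some vertex-color filtration separates two graphs exactly when the pair has a *color-separating set*, and proved an analogous result for edge colors. Later work relates PH to higher-order WL tests [6], and enriches diagrams with spectra [7] or with embeddings computed along the filtration [8]. These results compare descriptors on pairs of graphs. They do not measure how much PH adds to a network that already passes messages.

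For MP alone, recognition is well understood. Almost all graphs are recognized [11], and the recognized graphs have a structural description that can be checked in quasi-linear time [9, 10]. We determine what happens to both statements once PH is added.

Since MP already recognizes almost all graphs, the informative question is conditional on everything MP sees. We therefore sample a graph uniformly from a WL class, as in the equitable random graph model [14]. The outcome is governed by one feature of the class, which we call a *color-cycle set*.

| Question | Answer | Result |
|---|---|---|
| Typical graph, class with a color-cycle set | Recognized at constant depth with two PH layers | Theorem 1(a) |
| Typical graph, class without one | PH adds nothing at any depth | Theorem 1(b) |
| Depth needed with one PH layer, or with local features | $\Omega(\log\log n)$, or $\Omega(\log n)$ | Theorem 2 |
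| Can a given pair be separated? | NP-complete | Theorem 3(a) |
| Can a given graph be recognized? | $\Pi_2^p$-complete | Theorem 3(b) |
| Can the search for filtrations be avoided? | Yes, with a strict gain in power | Theorem 4 |

*Table 1: Summary of the results.*

This paper makes **three contributions**:

- **(Typical case)** An exact criterion for when PH networks recognize almost every graph in a WL class, with the optimal number of PH layers.
- **(Worst case)** The exact complexity of the recognition problem.
- **(Methodology)** An efficient layer that replaces all color-based filtrations at once.

**Relation to earlier work.** Vertices of sparse random regular graphs can be told apart by distance sequences [12]. For growing degree, color refinement does so from any nontrivial coloring [13]. Our network instead uses PH to build an invariant substitute for random node features [16]. Lemma 2(3) is a first-moment argument of the kind used for random lifts [15]. Identification by higher-order WL is EXPTIME-complete when the dimension is part of the input [17], whereas Theorem 3 concerns networks that store only vertex features. Its construction draws on twisted covers [18], paths with forbidden pairs [19], Dowling's encoding of a group by triangles [20], and Barrington's commutators [21].

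## 2 Preliminaries

Graphs $G=(V,E,c)$ are finite, simple and vertex-colored, and isomorphisms preserve colors. The color of an edge $uv$ is $\{c(u),c(v)\}$. Let $B$ be a nonempty set of edge colors occurring in $G$. The subgraph $G_B$ has the vertices whose colors appear in $B$ and the edges whose colors lie in $B$. We call $B$ *connected* if it is connected as a graph on colors, and *induced* if $G_B$ is an induced subgraph.

**Color-based filtrations.** In a *vertex-color filtration*, $v$ enters at time $f(c(v))$ and an edge enters with its later endpoint. In an *edge-color filtration*, all vertices are present at the start and an edge enters at a time given by its color. Filter functions need not be injective.

At each time, every component has one living representative, chosen by a priority. For vertex-color filtrations the priority is $f(c(v))$. For edge-color filtrations we follow RePHINE [1]: it depends on $c(v)$ and on the smallest filter value of an edge at $v$. Remaining ties are broken by an ordering of $V$. The *tuple* of $v$ records its birth, death and priority. The $n$ tuples form the 0-dimensional diagram, and the birth times of cycles form the 1-dimensional diagram.

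The diagrams do not depend on the ordering, but the tuple of a given vertex does. To obtain an invariant layer we average over a uniformly random ordering. If the component of $v$ at time $t$ has $a$ vertices of top priority, then
$$\Pr[v\text{ is alive at time }t]=\begin{cases}1/a&\text{if }v\text{ is one of them},\\0&\text{otherwise.}\end{cases}\tag{1}$$

**Definition 1 (PH networks).** An *MP layer* recolors $v$ by an arbitrary function of its color and the multiset of its neighbors' colors. A *PH layer* uses finitely many filtrations of the current coloring. It recolors $v$ by an arbitrary function of its color and, for each filtration separately, the two diagrams and the law of the tuple of $v$. A *PH network* is a finite sequence of such layers, and its output is the multiset of final colors. It is *vertex-level* if it uses only vertex-color filtrations. An *edge-level* network may use both kinds.

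This covers diagram readouts [1, 3] and the tie-averaged form of the feedback in [2]. A network *separates* two graphs if their outputs differ. It *recognizes* $G$ if it separates $G$ from every graph not isomorphic to $G$.

Every $B$ is *admissible* at the edge level, and the induced ones are admissible at the vertex level. By (1), a two-valued filtration tells each vertex of $G_B$ the size of its component, for admissible $B$. We call this a *component query*.

**WL classes.** A coloring is *equitable*, with degree matrix $M=(m_{ij})$, if every vertex of color $i$ has $m_{ij}$ neighbors of color $j$. Counting edges between two colors in two ways gives:

> **(P)** If the coloring is equitable and $B$ is connected, every component of $G_B$ contains all colors of $B$, in proportions determined by $M$.

Fix a connected graph $F$, and let $M$ be the degree matrix of its final WL coloring, with $q$ colors. Let $\mathcal G(M,n)$ be the set of graphs on $\{1,\dots,n\}$ that receive the same WL colors as $F$. By (P), this is a single WL class. Its colors are computed by $q$ MP layers, so we treat them as the input.

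We let $n\to\infty$ through values for which the class is nonempty, and sample $G$ uniformly from it. Constants depend only on $M$. *With high probability* (whp) means with probability $1-O(n^{-\varepsilon})$ for some $\varepsilon>0$.

**Lemma 1 (Stable colorings).** *At either level, no network separates $G$ and $H$ if and only if the coloring of $G\sqcup H$ has a refinement such that:*

1. *every color has equally many vertices in $G$ and in $H$;*
2. *the refinement is equitable;*
3. *for each connected admissible $B$, all components of $G_B$ and $H_B$ have the same size.*

*If some network separates them, then so does a sequence of at most $|V(G)|+|V(H)|$ injective MP layers and component queries.*

## 3 The power of PH networks

We treat typical graphs in Section 3.1, compare the two levels in Section 3.2, and turn to the worst case in Section 3.3. All proofs are in Appendix B.

### 3.1 Typical graphs

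**Definition 2 (Color-cycle sets).** A *color-cycle set* of $M$ is a connected set $B$ of edge colors for which $G_B$ is 2-regular.

This is a property of $M$ alone. So is the average degree $d_B$ of $G_B$. The next lemma shows that color-cycle sets are the only source of typical variation in component sizes.

**Lemma 2 (Components of color subgraphs).** *Let $B$ be connected.*

1. *If $d_B<2$, every component of $G_B$ is a tree with $2/(2-d_B)$ vertices.*
2. *If $d_B=2$, every component has exactly one cycle. The edge colors on these cycles form a color-cycle set, which is induced if $B$ is.*
3. *If $d_B>2$, then $G_B$ is connected whp.*

**Lemma 3 (Short cycles).** *Let $B$ be a color-cycle set. The expected number of vertices on cycles of $G_B$ of length at most $m$ is $O(m)$. Whp, the set $S$ of vertices on cycles of $G_B$ of length at most $n^{0.1}$ satisfies $n^{0.05}\le |S|\le n^{0.2}$.*

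Most vertices of $G_B$ lie on a few long cycles, so one query says little about them. The idea is to use the short cycles to cut the long ones into arcs, and then to measure the arcs.

Suppose $M$ has average degree above two and an admissible color-cycle set $B$. Consider the following network, in which every layer retains all earlier information. The constant $\ell$ is chosen in Appendix A.

1. **First PH layer.** Query the components of $G_B$. This identifies $S$, because $n$ is the size of the 0-dimensional diagram.
2. **Marking.** With $\ell$ MP layers, mark each vertex of $G_B$ that can be reached from $S$ by at most $\ell$ edges, all with colors outside $B$.
3. **Second PH layer.** Query the components of $G_B$ with the marked vertices removed. The *label* of a vertex of $G_B$ is the size of its component, or $0$ if it is marked.
4. **Spreading.** Apply a constant number of injective MP layers.

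**Lemma 4 (Labels are rare).** *Whp, each label is carried by at most $2n^{0.98}$ vertices.*

The *core* of $G$ is what remains after repeatedly deleting leaves. A *branch vertex* is a vertex of degree at least three in the core.

**Lemma 5 (Rare labels separate branch vertices).** *There is a constant $R$ such that, whp, all branch vertices have distinct colors after $R$ spreading layers.*

**Theorem 1 (All-or-nothing law).** *Let $M$ have average degree above two. The following holds at either level.*

*(a) If $M$ has an admissible color-cycle set, there is a network that recognizes $G$ whp. Its depth does not depend on $n$, and it has two PH layers with one filtration each.*

*(b) Otherwise, there is a subset of $\mathcal G(M,n)$ that contains $G$ whp and on which every network is constant. In particular, whp no network recognizes $G$.*

The remaining classes are simple. Below average degree two, the class has one isomorphism type. At average degree two, each component is a cycle with a prescribed color pattern and prescribed pendant trees, so one component query recognizes every graph.

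For example, regular graphs of degree at least three fall under (b). Random lifts of a connected graph with distinct vertex colors and more edges than vertices fall under (a) at both levels, because a shortest cycle is induced.

**Theorem 2 (Two PH layers are necessary).** *Let $M$ have average degree above two. For some $\varepsilon>0$, each of the following recognizes $G$ with probability $o(1)$:*

*(a) any network with one PH layer, using any number of filtrations, followed by at most $\varepsilon\log\log n$ MP layers;*

*(b) any invariant determined by the multiset of rooted balls of radius $\varepsilon\log n$.*

Part (a) includes networks that use diagrams only in the readout, as in [1]. Thus returning persistence information to the vertices raises the probability of recognition from $o(1)$ to $1-o(1)$.

### 3.2 Vertex-level versus edge-level networks

Without message passing, vertex-color and edge-color diagrams are incomparable [1]. Inside networks this changes. Every vertex-level component query can be made with an edge-color filtration. By Lemma 1, edge-color filtrations alone therefore give the full power.

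The gap can be as large as possible. Consider cubic graphs colored red and blue, in which each vertex has one neighbor of its own color and two of the other. The red–blue edges form a color-cycle set. Every nonempty set of vertex colors induces a matching or a cubic graph. By Theorem 1, edge-level networks recognize almost all of these graphs, while vertex-level networks are constant on almost all of them.

### 3.3 Worst-case graphs

A *system* consists of finite sets, called nodes, and maps between distinct nodes, called arrows. Each arrow is onto and has fibers of equal size. The graph of a system has one color class for each node. For each arrow $\phi:X\to Y$ it has a further class, containing for every $x\in X$ a vertex adjacent to $x$ and $\phi(x)$.

Fix $k\ge2$ and let $\Gamma=\mathrm{Sym}(k)\times\mathrm{Sym}(k)$. A *crossing* is the system with nodes $Q_1,Q_2,Q_3$, each a copy of $\Gamma$, and $W=[k]\times[k]$. Its arrows are
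$$\mu_{ij}^\gamma:Q_i\to Q_j,\quad g\mapsto g\gamma\qquad(i<j,\ \gamma\in\Gamma),$$
$$\omega:Q_1\to W,\quad(\alpha,\beta)\mapsto(\alpha(1),\beta(1)).$$
Left multiplication by $\Gamma$ acts on a crossing by automorphisms. It permutes the two coordinate sets of $W$ independently.

**Definition 3 (Necklaces).** A *necklace* is a cyclic sequence of at least three *hubs*. Consecutive hubs are joined by a nonempty set of parallel edges, called a *bead*. These edges are called *strands*. Some pairs of distinct strands are declared to *conflict*. A cycle is *visible* if it contains no conflicting pair.

The cycles of a necklace are the pairs of strands in one bead and the *tours*, which choose one strand from each bead.

Given a permutation $\pi_e\in\mathrm{Sym}(k)$ for each strand $e$, we build a system with graph $G(\pi)$. Each hub becomes a copy of $[k]$, and each conflict receives its own crossing. A strand $e$ from hub $h$ to hub $h'$ that takes part in $m$ conflicts becomes
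$$h\xrightarrow{\pi_e}X_0\leftarrow W_1\to X_1\leftarrow\cdots\leftarrow W_m\to X_m\xrightarrow{\mathrm{id}}h'.$$
Here the $X_i$ are new copies of $[k]$, and the $W_i$ belong to the crossings of those conflicts. At each crossing, one strand uses the first projection for both its arrows, and the other strand uses the second. We write $G(1)$ when every $\pi_e$ is the identity.

We say that $\pi$ is *trivial* on a pair $e,e'$ if $\pi_e=\pi_{e'}$. It is trivial on a tour if its permutations compose to the identity.

**Lemma 6 (Networks see exactly the visible cycles).** *At either level, the graphs that no network separates from $G(1)$ are, up to isomorphism, the graphs $G(\pi)$ with $\pi$ trivial on all visible cycles. Moreover, $G(\pi)\cong G(1)$ if and only if $\pi$ is trivial on all cycles.*

**Theorem 3 (The complexity of recognition).** *The following holds at either level.*

*(a) Deciding whether some network separates two given graphs is NP-complete, even for bounded degree and color classes of size at most four.*

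*(b) Deciding whether some network recognizes a given graph is $\Pi_2^p$-complete, even for color classes of bounded size.*

*Both problems are also complete on uncolored graphs. Deciding whether a pair has a color-separating set, or a color-disconnecting set, in the sense of [1] is NP-complete.*

Consequently, unless the polynomial hierarchy collapses, neither recognizability nor its failure has efficiently checkable certificates in general.

## 4 Going beyond PH networks

Theorem 3 shows that finding useful filtrations is hard. The search can be avoided by computing a stronger invariant.

Give each edge color a positive weight, and let $L_w$ be the weighted Laplacian. A *forest layer* appends to the color of $v$ the number
$$\rho_w(v)=\big((I+L_w)^{-1}\big)_{vv}.$$
By the matrix-forest theorem [22], this is the probability that $v$ is a root of a weighted random rooted spanning forest. It is thus a smooth analogue of (1). In contrast to [7], no filtration has to be chosen.

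**Theorem 4 (Forest layers subsume all filtrations).** *Apply $2n$ rounds, each consisting of an injective MP layer and a forest layer. In every round, draw the weight of each edge color independently and uniformly from $\{1,\dots,N\}$. If some PH network separates two given $n$-vertex graphs, this network separates them with probability at least $1-8n^4/N$. It also separates a pair that no PH network separates.*

With $N=16n^4$, this is a randomized polynomial-time test.

## 5 Conclusion, Broader Impact, and Limitations

On a typical graph of a WL class, PH either supplies all the information that message passing lacks or supplies none. Color-cycle sets decide which. On arbitrary graphs, recognizability is $\Pi_2^p$-complete. For network design, the results favor edge-color filtrations and feedback to the vertices in at least two layers.

Theorems 1 and 2 keep $M$ fixed and are asymptotic, and their exponents are not optimized. As usual in expressivity theory, layers apply arbitrary functions in exact arithmetic, and we make no claim about trained models. The negative results do not cover tie-breaking by vertex index, tuples attached to edges, spectral decorations, or complexes of higher dimension.

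## A Random graphs in a WL class

**The pairing model.** Fix the color classes, each of size $\Theta(n)$. Give every vertex of color $i$ exactly $m_{ij}$ half-edges of *type* $(i,j)$. Independently for each edge color, pair the half-edges of type $(i,j)$ uniformly with those of type $(j,i)$. The result is simple with probability bounded away from zero [23, 24], and is uniform given that it is simple.

It therefore suffices to prove failure bounds, and upper bounds on expectations, in this model. Pairs may be revealed one at a time, each partner being uniform among the available ones. For bounded $s$, any $s$ prescribed pairs occur with probability $O(n^{-s})$.

There are $\exp(|E|\log n-O(n))$ pairings. A graph arises from $e^{O(n)}$ of them, and an isomorphism type contains at most $n!$ graphs. Hence, for average degree above two,
$$\Pr[G\cong G_0]\le e^{-\Omega(n\log n)}\quad\text{for every }G_0.\tag{2}$$

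**Walks in the core.** Each round of leaf deletion removes whole color classes, so the core is a union of classes. Suppose $M$ has average degree above two and a color-cycle set $B$. Write $U$ for the vertex set of $G_B$, and call an edge *external* if its color is not in $B$.

The core of $F$ is connected, has minimum degree at least two, and is not a cycle. In such a graph, any directed edge can be reached from any other by a non-backtracking walk [25]. By equitability, the number of non-backtracking walks with a given first edge and given color sequence depends only on $M$. We draw two consequences.

**(W1)** *There are a constant $\ell$ and a color of $U$ such that each vertex of that color starts a non-backtracking walk of $\ell$ external core edges that ends in $U$.*

Indeed, the core of $F$ is connected and is not 2-regular, so some external core edge starts at a vertex of $F_B$. Extend it to a non-backtracking walk that returns to $F_B$, and stop at the first return. All its edges are external. Let $\sigma$ be the type of its last edge.

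**(W2)** *For each type $\tau$ of directed core edge there is $r(\tau)$ such that every edge of type $\tau$ begins at least $300$ non-backtracking core walks of length $r(\tau)$ whose last edge has type $\sigma$.*

Indeed, in $F$ an edge directed into a branch vertex has two continuations, each of which can be extended back to that edge. After repeating them, these two closed walks have equal length. Concatenating nine of them gives $512$ distinct walks. Add a fixed prefix starting with type $\tau$ and a fixed suffix ending with type $\sigma$.

## B Proofs

### B.1 Proof of Lemma 1: Stable colorings

Suppose the refinement exists. We show by induction that the colors computed by any network are functions of the refined color, on $G\sqcup H$. For an MP layer this follows from condition 2.

In a PH layer, each subgraph of a filtration consists of whole classes of isolated vertices and of pieces $G_B$ or $H_B$, with $B$ connected and admissible. By condition 3 and (P), all components for a given $B$ have the same color counts. Priorities are functions of the refined color, by condition 2. By (1), so is the law of each tuple.

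The 0-dimensional diagram is deterministic, so it equals the sum of these laws. It is the same for both graphs by condition 1. The 1-dimensional diagram is determined by $\beta^1=|E|-|V|+\beta^0$ at each step, so it also agrees. This completes the induction, and condition 1 gives equal outputs.

Conversely, apply injective MP layers and component queries to both graphs, retaining old colors, for as long as one of them splits a color of $G\sqcup H$. This stops within $|V(G)|+|V(H)|$ steps. The final coloring satisfies condition 2 and, by (P), condition 3. Either it also satisfies condition 1, or these steps separate the graphs. ∎

### B.2 Proof of Lemma 2: Components of color subgraphs

By (P), every component has average degree $d_B$. A connected graph of average degree below two is a tree, which gives part 1.

A connected graph of average degree two has exactly one cycle. The cycles form the core of $G_B$, which is the subgraph of $G_B$ induced by a union of color classes. Each cycle contains all these colors, by (P). This gives part 2.

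For part 3, let $G_B$ have $N$ vertices and $(1+\delta)N$ edges, where $\delta>0$. If it is disconnected, some union of components has $s=\alpha N\le N/2$ vertices. By (P), it contains a fraction $\alpha$ of each class. There are at most $e^{Nh(\alpha)}$ candidate sets, where $h$ is the binary entropy in natural units.

Consider an edge color with $m$ edges. We may assume that $\alpha m$ is an integer. If the color joins two classes, the probability that none of its edges leaves the set is $\binom m{\alpha m}^{-1}$. If it lies within one class, the probability is
$$\binom m{\alpha m}\Big/\binom{2m}{2\alpha m}\le\binom m{\alpha m}^{-1}.$$
Stirling's formula gives $\binom m{\alpha m}\ge e^{mh(\alpha)}/(C\sqrt s)$. So the probability that $G_B$ is disconnected is at most
$$\sum_{1\le s\le N/2}(Cs)^{C}e^{-\delta Nh(s/N)}\le\sum_{1\le s\le N/2}(Cs)^C(s/N)^{\delta s}=O(N^{-\delta/2}).$$
For the last step, bound $s/N$ by $N^{-1/2}$ when $s\le\sqrt N$, and by $1/2$ otherwise. ∎

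### B.3 Proof of Lemma 3: Short cycles

We trace cycles one at a time, as in Feller's construction of a random permutation. Start at an untouched vertex, reserve one of its two half-edges in $G_B$, and follow the other. Each pairing either reaches an untouched vertex or takes the reserved half-edge and closes the cycle.

For a small constant $\varepsilon$, each of the first $\varepsilon n$ steps closes the cycle with probability $O(1/n)$. So a given vertex lies on a cycle of length at most $m$ with probability $O(m/n)$. This proves the first claim. Markov's inequality gives $|S|\le n^{0.2}$ whp.

Since $G_B$ is 2-regular, the type of a directed edge determines the next type and the previous one. The sequence of types is therefore periodic, with period at most $q^2$. So the reserved half-edge is a possible partner at least once in every $q^2$ steps. If $t$ edges remain to be formed at such a step, it is chosen with probability at least $1/(2t)$.

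Hence the probability that no cycle closes while $n^{0.05}+1\le t\le n^{0.1}$ is $\exp(-\Omega(\log n))$. If one does close, the $t-1$ untouched vertices all end up on cycles of length at most $n^{0.1}$. ∎

### B.4 Proof of Lemma 4: Labels are rare

Reveal $G_B$. Call a cycle *long* if it has more than $3n^{0.97}$ vertices. By Lemma 3, whp $n^{0.05}\le|S|\le n^{0.2}$, and at most $n^{0.98}$ vertices of $U$ lie outside long cycles. Condition on such an outcome.

Next, explore the external edges from $S$ to depth $\ell$. This reveals $O(|S|)$ pairs and determines all marks and labels. Each partner can be generated by drawing a uniform half-edge of the required type, and drawing again if it is unavailable.

With probability $1-O(|S|^2/n)$, no first draw hits $S$ or an earlier vertex. In that case the explored graph is a forest whose shape is prescribed by $M$ and $S$. Up to this error, we may therefore treat the marks outside $S$ as $m$ independent points, each uniform in a prescribed color class of $U$. By (W1) and (P), $m=\Theta(|S|)$.

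A path of $\lceil n^{0.97}\rceil$ vertices in $G_B$ contains $\Omega(n^{0.97})$ vertices of each color of $U$, by periodicity. All points miss it with probability at most $\exp(-\Omega(n^{0.02}))$. There are $O(n)$ such paths, so whp each contains a mark.

Every long cycle then has at least three marks. They cut it into unmarked arcs of fewer than $n^{0.97}$ vertices, and different arcs have different pairs of end marks.

Suppose two of these arcs have equal size. We can index their end marks as $a,b$ and $a',b'$ with $b'\notin\{a,b,a'\}$. Given the positions of $a,b,a'$, there are at most four possible positions for $b'$. So this happens with probability $O(m^4/n)=O(n^{-0.2})$.

Thus each positive label occurs on at most one arc of a long cycle and on at most $n^{0.98}$ other vertices. The label $0$ occurs $O(n^{0.2})$ times. ∎

### B.5 Proof of Lemma 5: Rare labels separate branch vertices

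Let $R=\ell+2\max_\tau r(\tau)$.

**Step 1: two sparsity properties.** Whp the following hold.

- **(E1)** Every connected subgraph of at most a given constant size has at most one cycle.
- **(E2)** No path of length at most $4R$ with both ends in $S$ uses an external edge.

For (E1), the expected number of bounded subgraphs with more edges than vertices is $O(1/n)$.

For (E2), condition on $G_B$ with $|S|\le n^{0.2}$. Deleting the $s\ge1$ external edges from such a path leaves $s+1$ pieces. The first and last have $O(|S|)$ choices, and the others have $O(n)$. The external edges occur with probability $O(n^{-s})$. So the expected number of such paths is $O(|S|^2/n)$.

**Step 2: a union bound.** Condition on everything revealed in B.4, and assume the conclusion of Lemma 4. Fix vertices $x,y$ and an integer $2\le r\le R$. Reveal all edges at vertices within distance $r-1$ of $y$ or within distance $r-2$ of $x$. This determines the set $\Lambda$ of labels within distance $r$ of $y$, which has bounded size.

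Consider the unpaired half-edges of type $\sigma$ at vertices at distance $r-1$ from $x$. If there are at least $300$, reveal $150$ successive pairings starting from them. Call $(x,y,r)$ *bad* if this is the case and all $150$ partners have labels in $\Lambda$.

The type $\sigma$ is external, and only $O(n^{0.2})$ external pairs have been revealed. So each partner is uniform among $\Omega(n)$ half-edges at vertices of $U$. Only $O(n^{0.98})$ of these have labels in $\Lambda$. A triple is therefore bad with probability $O(n^{-0.02\cdot150})=O(n^{-3})$. Whp no triple is bad.

**Step 3: equal colors give a bad triple.** Assume (E1) and (E2). Suppose distinct branch vertices $x,y$ have equal colors after $R$ spreading layers. Then they have the same set of labels within distance $r$, for every $r\le R$. It suffices to find $300$ unpaired half-edges as in Step 2, for some $r$ and one ordering of $x,y$.

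Let $Z$ be the subgraph induced by the vertices within distance $2R$ of $\{x,y\}$. By (E1), each of its components has at most one cycle. Repeatedly delete leaves other than $x$ and $y$. Each remaining component has average degree at most two, and its vertices other than $x,y$ have degree at least two. So one of $x,y$, say $x$, has remaining degree at most two.

Hence some core edge $e$ at $x$ was deleted. It attaches to $x$ a pendant tree $T$ of $Z$ that does not contain $y$. Measure depth in $T$ from $x$. A shortest path from $\{x,y\}$ to a vertex of $T$ stays in $Z$, so it enters $T$ through $e$. A vertex at depth $d$ is therefore at distance $d$ from $x$ and at distance at least $d+1$ from $y$. If $d<2R$, all its neighbors lie in $T\cup\{x\}$.

By (E2), any two vertices of $S\cap T$ are joined in $T$ by edges of $G_B$. Since $S$ is a union of cycles of $G_B$, the set $S\cap T$ is empty or forms a path. By (W2), $T$ has three core vertices at a common depth of at most $\max_\tau r(\tau)$. A path meets at most two of their subtrees. So one of these vertices, $w$, has a subtree disjoint from $S$.

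Descend from $w$ along $\ell+1$ core edges, and apply (W2) to the last of them. We obtain $300$ edges of type $\sigma$, all leading from depth $r-1$ to depth $r$ for the same $r\le R$. Their endpoints are at least $\ell$ levels below $w$. None of these edges is revealed before the final pairings of Step 2:

- They are external, so they are not in $G_B$.
- The balls of radius $\ell$ around their endpoints lie in the subtree of $w$, so the exploration from $S$ misses them.
- Their endpoints are at distance at least $r-1$ from $x$ and at least $r$ from $y$.

Thus $(x,y,r)$ is bad, which whp does not happen. ∎

### B.6 Proof of Theorem 1: All-or-nothing law

**Part (a).** Use the network of Section 3.1. If $B$ is induced, both queries concern subgraphs induced by sets of current colors, so the network is vertex-level.

Let $J$ be the set of branch vertices, which is a union of WL color classes. By Lemma 5, whp each vertex of $J$ has a color that occurs only once in $G$.

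We claim that $G-J$ is a forest whose trees have bounded size. The trees hanging from the core have depth at most $q$, since each round of leaf deletion removes a color. A walk through vertices of core-degree two, without backtracking, cannot repeat an edge type. Otherwise it would continue periodically and trace a core component without branch vertices. That is impossible, because every component of $G$ has average degree above two. The claim follows.

Decorate each vertex of $G-J$ with its color and the colors of its neighbors in $J$. A bounded number of further MP layers determines, at each such vertex, the decorated tree of non-backtracking walks in $G-J$, to a depth beyond the size bound. This tree terminates only when the component is a tree, and then it equals the component.

So the output determines the number of decorated trees of each kind, their attachments to $J$, and the edges within $J$. The same decoding applies to any graph with this output. That graph is therefore isomorphic to $G$.

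**Part (b).** By Lemma 2(2), no connected admissible $B$ has $d_B=2$. Take the set of graphs for which $G_B$ is connected whenever $B$ is connected and $d_B>2$. It contains $G$ whp, by Lemma 2(3).

For any two graphs in this set, the WL coloring satisfies the conditions of Lemma 1, using Lemma 2(1) when $d_B<2$. So no network separates them. By (2), the set contains more than one isomorphism type for large $n$. ∎

### B.7 Proof of Theorem 2: Two PH layers are necessary

Each output accounts for at most one recognized isomorphism type. By (2), it suffices to find an event of probability $1-o(1)$ on which there are at most $e^{o(n)}$ outputs. Let $\Delta\ge3$ be the maximum degree.

**Part (a).** Before the PH layer, all colors are functions of the WL color. Let the *signature* of $v$ list its WL color and the size of its component in each $G_B$ containing it, for connected $B$. As in B.1, the PH layer gives $v$ a function of its signature and of the multiset of all signatures.

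By Lemma 3, summed over dyadic ranges of lengths, each color-cycle set has $O(\log n)$ cycles in expectation. By Lemma 2, with probability $1-o(1)$ at most $(\log n)^C$ signatures occur. There are $\exp((\log n)^{O(1)})$ possible lists of them.

After $r$ further MP layers, the output is determined by the multiset of depth-$r$ computation trees decorated with signatures. For small $\varepsilon$, each tree has at most $\Delta^{r+1}\le\sqrt{\log n}$ nodes. Given the list of signatures, there are $n^{o(1)}$ decorated trees. So there are $\exp(n^{o(1)})$ outputs.

**Part (b).** For small $\varepsilon$, every ball has at most $n^{0.1}$ vertices, and it contains a cycle with probability $O(n^{-0.8})$. So whp at most $\sqrt n$ balls contain a cycle. Each is described by $O(n^{0.2})$ bits. The other balls are determined by the WL color of their root. So there are $\exp(O(n^{0.7}))$ outputs. ∎

### B.8 Proof of Lemma 6: Networks see exactly the visible cycles

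A subsystem, meaning a set of nodes together with some arrows between them, corresponds to a subgraph induced by colors. Its components are given by the equivalence relation generated by $x\sim\phi(x)$. Vertex-level networks can count them.

Conversely, for connected $B$, the graph $G_B$ is the graph of a connected subsystem with leaves attached uniformly to some nodes. So condition 3 of Lemma 1 only needs checking on connected subsystems. Call the hubs and the nodes $X_i$ *plain*.

**Sufficiency.** Let $\pi$ be trivial on visible cycles. The given colorings of $G(\pi)$ and $G(1)$ satisfy conditions 1 and 2. Consider a connected subsystem.

*Case 1: at some $W$ it contains arrows of both strands.* One arrow joins points with equal first coordinate, and the other joins points with equal second coordinate. So $W$ lies in one component. By (P), the subsystem has one component in both graphs.

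*Case 2: it has no plain node.* Then it lies in one crossing, which is the same in both graphs. The group $\Gamma$ is transitive on each node, and hence on the components.

*Case 3: otherwise.* Each $W$ is used by at most one strand. So the strand arrows form a connected subgraph of the subdivided necklace, and all its cycles are visible.

Along a spanning tree of this subgraph, relabel the plain nodes and the used coordinates so that the tree arrows become those of $G(1)$. Extend the relabeling to the crossings by left multiplication. The other arrows also become those of $G(1)$, because $\pi$ is trivial on the cycles. So the two subsystems are isomorphic. On $G(1)$, the diagonal action of $\mathrm{Sym}(k)$ is transitive on each plain node, and hence on the components.

Lemma 1 now shows that no edge-level network separates the graphs.

**Necessity.** Suppose no vertex-level network separates $H$ from $G(1)$. One MP layer shows that $H$ has the same class sizes and degree matrix. So $H$ is the graph of a system of the same shape. Each subsystem has as many components as in $G(1)$.

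Consider the part of $H$ corresponding to a crossing. The triangle $\mu_{12}^\gamma,\mu_{23}^\delta,\mu_{13}^{\gamma\delta}$ has $|\Gamma|$ components, so
$$\mu_{23}^\delta\circ\mu_{12}^\gamma=\mu_{13}^{\gamma\delta}.$$
Identify $Q_2$ and $Q_3$ with $Q_1$ through $\mu_{12}^1$ and $\mu_{13}^1$. Setting $\gamma=1$, and then $\delta=1$, shows that the three families of maps coincide. They therefore define a right action of $\Gamma$.

This action is transitive, because the subsystem of all $\mu_{12}^\gamma$ has one component. Since $|Q_1|=|\Gamma|$, we may identify each $Q_i$ with $\Gamma$ under right multiplication.

Let $K\le\mathrm{Sym}(k)$ be the stabilizer of $1$. The subsystem formed by $\omega$ and the $\mu_{12}^\gamma$ with $\gamma\in K\times K$ has $|W|$ components. So no two points of $W$ are joined, and $\omega$ is constant on each of the $k^2$ cosets $g(K\times K)$. Since $\omega$ is onto, we may identify $W$ with $[k]^2$ so that $\omega$ is the standard map.

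Now let $\phi$ be a strand arrow that is a first projection in $G(1)$. Apply the same argument to $\phi\circ\omega$ and the subgroup $K\times\mathrm{Sym}(k)$. It shows that $\phi$ is the first projection followed by a bijection. Second projections are treated alike.

Finally, relabel along each strand, from its end backwards, so that every arrow but the first is standard. The two strands at a crossing use different coordinates, so these relabelings do not interfere. Thus $H\cong G(\pi)$ for some $\pi$.

The subsystem of a visible cycle has one component for each orbit of the permutation obtained by going around it. It has $k$ components in $G(1)$, so $\pi$ is trivial on that cycle.

**Isomorphism.** If $\pi$ is trivial on all cycles, the spanning-tree relabeling of Case 3 applies to the whole necklace, since the two coordinates of each crossing are independent. It gives $G(\pi)\cong G(1)$.

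Conversely, the two plain nodes beside $W_i$ on a strand are matched through their common preimages in $W_i$. So each strand $e$ defines the bijection $\pi_e$ between its hubs in terms of the graph alone. An isomorphism to $G(1)$ relabels the hubs so that all these bijections become identities. Hence $\pi$ is trivial on every cycle. ∎

### B.9 Proof of Theorem 3: The complexity of recognition

**Upper bounds.** The sequence in Lemma 1 is a polynomial certificate of separability, with colors renamed jointly on the two graphs at each step.

Only finitely many graphs have the same multiset of input colors as $G$, and finitely many networks can be combined into one. So $G$ is recognizable exactly when, for every such $H$, there is an isomorphism or a separating sequence. This is a $\Pi_2^p$ condition.

**Part (a).** Take a 3-CNF formula and let $k=2$. Build a necklace with:

- a bead for each variable, with one strand for each truth value;
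- a bead for each clause, with one strand for each literal;
- a bead with a single strand $e_0$.

A literal conflicts with the truth value that falsifies it. Visible tours then exist exactly when the formula is satisfiable.

Let $\pi_{e_0}$ be the transposition and every other $\pi_e$ the identity. Then $\pi$ is trivial on all pairs and on no tour. By Lemma 6, $G(\pi)$ and $G(1)$ are separable exactly when the formula is satisfiable. Their degrees are bounded and their classes have at most four vertices.

Recall from [1] that a color-separating set is a set of vertex colors whose deletion leaves different multisets of component color sets. A color-disconnecting set is a set of edge colors whose deletion leaves different numbers of components.

A visible tour gives one component in $G(\pi)$ and two in $G(1)$, so the colors outside it give sets of both kinds. If there is no visible tour, B.8 shows that the components match in number and colors after every such deletion. So neither kind exists.

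**Part (b).** We reduce from deciding $\forall y\in\{0,1\}^r\ \exists x\ \varphi(x,y)$, which is $\Pi_2^p$-complete [26]. Let $k=5$. In this part, permutations are multiplied from left to right.

*A group presentation.* Let $t=(1\,2\,3\,4\,5)$ and $s=(2\,5)(3\,4)$. These lie in the alternating group $A_5$ and satisfy $s^2=(st)^2=1$. Our alphabet consists of the elements of $A_5$ and the letters $z_i^{\pm1}$ for $i\le r$.

For $y\in\{0,1\}^r$, a *$y$-word* is built on a fixed balanced binary tree with $r$ leaves. Leaf $i$ carries $z_i$ if $y_i=1$, and $z_it^{-1}$ if $y_i=0$. A node whose children carry $w,w'$ carries the commutator $[w,aw'a^{-1}]$, for any choice of $a\in A_5$. The word at the root has length $O(r^2)$.

Fix a polynomial length $p\ge5$ that bounds these lengths. Let $\mathcal R$ consist of the following words, padded to length $p$ with the letter $1$:

1. a letter and its inverse at any two distinct positions, with $1$ elsewhere;
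2. $ab(ab)^{-1}$ for $a,b\in A_5$, together with $z_i^5$ and $(sz_i)^2$ for every $i$;
3. all $y$-words for which $\exists x\,\varphi(x,y)$ holds.

*Claim: the group with relators $\mathcal R$ has a nontrivial homomorphism to $\mathrm{Sym}(5)$ if and only if the sentence is false.*

Suppose no $x$ satisfies $\varphi(x,y^*)$. Map $A_5$ identically and send $z_i$ to $t^{y_i^*}$. The first two families of relators hold. Every $y$ in the third family differs from $y^*$ at some $i$. That leaf maps to $1$, and so does every commutator above it.

Conversely, let $\psi$ be nontrivial. If $\psi$ killed $A_5$, then $\psi(z_i)^2=\psi(z_i)^5=1$, and $\psi$ would be trivial. Since $A_5$ is simple, $\psi$ maps it isomorphically onto $A_5$. Also $\psi(z_i)\in A_5$, because its fifth power is $1$.

Put $y_i=1$ exactly when $\psi(z_i)\ne1$. Then every leaf maps to a nonidentity element of $A_5$. For nonidentity $g,g'\in A_5$, some conjugate of $g'$ does not commute with $g$, because these conjugates generate $A_5$ and its center is trivial. Choosing conjugators from the leaves upwards gives a $y$-word that $\psi$ does not kill. So no $x$ satisfies $\varphi(x,y)$. This proves the claim.

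*A necklace for the presentation.* Membership in $\mathcal R$ is an NP property of the word and $\varphi$. By the Cook–Levin construction, we can compute in polynomial time a CNF formula $\theta(u,v)$ with the following property. If $u_{j,a}$ indicates that letter $j$ of a word is $a$, then the word lies in $\mathcal R$ exactly when $\theta(u,v)$ holds for some $v$.

Start with $p$ *letter beads*. Bead $j$ has a strand $(j,a)$ for each letter $a$, and any two of its strands conflict. Then add beads for the variables $v$ and the clauses of $\theta$, as in part (a).

Each literal conflicts with the strands that falsify it. In particular, $u_{j,a}$ conflicts with every $(j,b)$ for $b\ne a$, and $\neg u_{j,a}$ conflicts with $(j,a)$. The visible tours spell exactly the words of $\mathcal R$. The visible pairs are exactly those outside the letter beads.

Let $\pi$ be trivial on visible cycles. It is constant on each non-letter bead. The word $1\cdots1$ lies in $\mathcal R$, so after relabeling hubs we may assume that $\pi$ is the identity on these beads and on every strand $(j,1)$.

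The first family of relators gives $\pi_{(j,a)}=\pi_{(j',a^{-1})}^{-1}$ for $j\ne j'$. Since $p\ge3$, the permutation $\pi_{(j,a)}$ does not depend on $j$. So $a\mapsto\pi_{(j,a)}$ defines a homomorphism from our group to $\mathrm{Sym}(5)$. Every homomorphism arises in this way, and $\pi$ is trivial on all cycles exactly when the homomorphism is trivial.

By Lemma 6 and the claim, $G(1)$ is recognizable exactly when the sentence is true. Its color classes have at most $120^2$ vertices.

**Removing colors.** Attach $i+1$ leaves to each vertex of the $i$-th color, and erase the colors. Two MP layers recover them. Any graph that MP does not separate from the result has the same form. Uniformly attached leaves affect neither isomorphism nor the component conditions in B.8. So both reductions carry over. ∎

### B.10 Proof of Theorem 4: Forest layers subsume all filtrations

Condition on the colors of the two graphs $G,H$ before a forest layer. By Cramer's rule, $\rho_w(v)$ is a ratio of polynomials of degree at most $n$ in the weights. Its denominator is positive for nonnegative weights.

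If two vertices have different rational functions, their values coincide with probability at most $2n/N$, by the Schwartz–Zippel lemma [27]. There are at most $2n^2$ pairs of vertices and $2n$ rounds. So with probability at least $1-8n^4/N$, no such coincidence occurs.

Assume this. The union $G\sqcup H$ has $2n$ vertices, so some round splits no color. The coloring in that round is equitable, and vertices of equal color have equal rational functions.

For any $B$, give weight $t$ to the colors in $B$ and weight $0$ to the others. As $t\to\infty$, the matrix $(I+L_w)^{-1}$ tends to the orthogonal projection onto the functions that are constant on each component of $G_B$. Its diagonal entry at a vertex of $G_B$ is the reciprocal of the size of that vertex's component. The same holds in $H$.

So vertices of equal color lie in components of equal size, and (P) gives condition 3 of Lemma 1. If some PH network separates the graphs, condition 1 must therefore fail. Later layers retain the colors, so the outputs differ.

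For strictness, take $K_{3,3}$ and the triangular prism. Both are connected cubic graphs on six vertices, so no PH network separates them, by Lemma 1. Their Laplacian spectra are $\{0,3,3,3,3,6\}$ and $\{0,2,3,3,5,5\}$.

There is one edge color, of weight $w>0$. Put $u=1/w$ and $P(u)=(u+3)^2(u+6)$, so that $P(u)-4=(u+2)(u+5)^2$. The sums $\sum_v\rho_w(v)$ for the two graphs differ by
$$uP'(u)\left(\frac1{P(u)}-\frac1{P(u)-4}\right)\ne0.$$
So the first forest layer separates them. ∎
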